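\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\dist}{dist}

\title{On Optimal Mesh-Independent Two-Grid Convergence Rates for Arbitrary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-grid methods with a fixed smoother and at most $r$ coarse variables, where restriction and interpolation are independent, possibly dense, complex matrices. The known optimal transfer operators minimize the error after one cycle in a prescribed norm. Here we determine the infimum of the rates $q$ for which the error after $k$ cycles can be bounded by $Cq^k$ with a mesh-independent constant $C$. For any sequence of non-singular systems whose smoothing iteration matrices $S$ are uniformly bounded in the chosen inner product norms, it is the largest $|z|$ at which the $(r+1)$-th smallest singular value of $zI-S$ has lower limit zero, and it is zero if there is no such $z$. No symmetry, definiteness, diagonalizability or convergence of the smoother is assumed, and $r$ may vary with the problem. For normal $S$ we also find the optimal error reduction of $k$ cycles. For self-adjoint $S$ we determine the best constant $C$ up to absolute factors and powers.
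\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Optimal Two-Grid Convergence Rates}{Optimal Two-Grid Convergence Rates}

\section{Introduction}
A two-grid method for the linear system
\[
Ax=b,
\]
with non-singular $A\in\C^{n\times n}$, places a coarse grid correction between two smoothing phases. We write $S_i=(I-M_i^{-1}A)^{\nu_i}$, $i=1,2$, for the pre- and post-smoothing iteration matrices, and we put $S=S_2S_1$. An {\it interpolation} $P\in\C^{n\times m}$ and a {\it restriction} $R\in\C^{m\times n}$ with $RAP$ non-singular give the error propagation matrix
\begin{equation}\label{eq:E}
E=S_2(I-\Pi)S_1,\qquad \Pi=P(RAP)^{-1}RA .
\end{equation}
The smoothers are fixed. For $1\le r<n$, let $\cE_r$ be the set of all matrices \eqref{eq:E} with $m\le r$ coarse variables, where $m=0$ means $E=S$. The error is measured in a norm $\|\cdot\|$ induced by an inner product, for example the Euclidean norm or an energy norm. Singular values $\sigma_1\ge\dots\ge\sigma_n$, normality and self-adjointness refer to this inner product.

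How fast can a method in $\cE_r$ converge? For Hermitian positive definite (HPD) $A$ and $R=P^H$, the $A$-norm of $E$ is minimized by the $r$ slowest eigenvectors of the symmetrized smoother \cite{XuZ17,Bra18}. Garc\'ia Ramos and Nabben \cite{GarN19} rederived this from a description of the spectrum of $E$ which is valid for arbitrary matrices. They also considered the spectral radius $\rho(E)$ and observed that the two measures can have different minimizers. Ciaramella and Vanzan \cite{CiaV21} asked which coarse space minimizes the spectral radius and showed that it need not be the spectral one. For non-Hermitian problems with diagonalizable $M^{-1}A$, Ali et al.\ \cite{Ali24} minimized $\rho(E)$ among transfer operators spanned by eigenvectors. Krzysik et al.\ \cite{Krz25} asked when a convergent method of given coarse size exists, and proved that these operators minimize norms built from the eigenvectors. Nabben and Rooch \cite{NabR26} found optimal compatible transfer operators for any prescribed inner product.

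Neither a prescribed norm nor the spectral radius decides whether a bound
\begin{equation}\label{eq:goal}
\|E^k\|\le Cq^k,\qquad k=0,1,2,\dots,
\end{equation}
can hold with $C$ and $q$ independent of the mesh. The condition $\|E\|\le q$ is not necessary for it, and $\rho(E)\le q$ gives no control of $C$. Our main theorem shows that the question is decided by the $(r+1)$-th smallest singular value
\[
\tau_r(z)=\sigma_{n-r}(zI-S),\qquad z\in\C .
\]
We call a norm $\|\cdot\|_*$ {\it $C$-equivalent} if it is induced by an inner product and $\|x\|_*\le\|x\|\le C\|x\|_*$ for all $x$.

\begin{theorem}\label{th:main}
Let $A\in\C^{n\times n}$ be non-singular, let $S_1,S_2$ be arbitrary, and let $q>0$.
\begin{enumerate}
\item[(a)] If some $E\in\cE_r$ satisfies \eqref{eq:goal}, then $\tau_r(z)\ge(|z|-q)/C$ for all $|z|>q$.
\item[(b)] Suppose that $\tau_r(z)\ge\varepsilon>0$ for all $|z|\ge q$, and put
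\[
L=\max\{2,\ \|S\|/\varepsilon,\ \|S\|/q\},\qquad C=\exp(\exp(L^c)),
\]
where $c$ is an absolute constant. Then there are $E\in\cE_r$ and a $C$-equivalent norm with $\|E\|_*\le q$. In particular \eqref{eq:goal} holds. The coarse grid correction of this method satisfies $\|\Pi\|\le C\|S_1\|\|S_2\|/q$.
\end{enumerate}
\end{theorem}

The constant in (b) depends neither on $n$ nor on $r$, and the same $r$ appears in both parts. This gives an exact formula for a sequence of problems, indexed by $j$, each with its own size, norm, smoothers and coarse dimension $r_j$. We call $q>0$ a {\it mesh-independent rate} if there is a $C$ such that, for all large $j$, some method with at most $r_j$ coarse variables satisfies \eqref{eq:goal}.

\begin{corollary}\label{cor:main}
Let $\sup_j\|S^{(j)}\|<\infty$ and $\tau(z)=\liminf_{j\to\infty}\tau^{(j)}_{r_j}(z)$. Then the infimum of the mesh-independent rates is
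\[
q_{\mathrm{opt}}=\max\bigl(\{0\}\cup\{|z|:\tau(z)=0\}\bigr).
\]
In particular, a mesh-independent rate $q<1$ exists if and only if $\tau(z)>0$ for every $|z|\ge1$.
\end{corollary}

Thus the rate is limited by the number of modes which the smoother multiplies by nearly the {\it same} factor, and this number can be much smaller than the number of slow modes. For instance, for damped Jacobi smoothing of a non-diagonal constant stencil and any fixed coarsening ratio, every $q>0$ is a mesh-independent rate, even if the smoother diverges (Corollary \ref{cor:stencil}). As in the papers cited above, the transfer operators are in general dense and serve as a benchmark. They may be complex, and $R\ne P^H$ is allowed even if $A$ is HPD.

The problem is related to pole placement in control theory \cite{Won67,Hau69}. It is noted in \cite[Remark 10]{Trunk} that pole placement can bring the spectral radius below the norm bound. For a {\it given} input operator, the passage from a uniform Hautus condition to stabilization is classical for bounded Hilbert space operators \cite{KaaMR83,Tak84}. The main work in Theorem \ref{th:main} is to construct an operator of rank at most $r$ which satisfies such a condition with a constant independent of $n$ and $r$.

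In section \ref{sec:single} we treat a single system. If $S$ is normal and no eigenvalue has multiplicity above $r$, we show that $k$ cycles with $r$ optimal coarse variables are exactly as good as $k$ cycles with the $kr$ slowest eigenvectors. Theorem \ref{th:main} is proved in section \ref{sec:uniform}. In section \ref{sec:hpd} we estimate the best constant in \eqref{eq:goal} from both sides for self-adjoint $S$.

\section{Optimal transfer operators for a single system}\label{sec:single}
All our lower bounds use only that $S-E=S_2\Pi S_1$ has rank at most $r$. All our constructions use the following lemma. Its first part is Wedderburn's rank reduction formula, see \cite{ChuFG95}.

\begin{lemma}\label{lem:real}
\begin{enumerate}
\item[(a)] Let $V\in\C^{n\times m}$ and $Y\in\C^{m\times n}$ satisfy $YSV=I$, where $m\le r$. Then $P=S_1V$ and $R=YS_2A^{-1}$ give $\Pi=S_1VYS_2$ and $E=S-SVYS\in\cE_r$.
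\item[(b)] Let $\|\cdot\|_*$ be $C$-equivalent, and let $\|Sy\|_*\le q\|y\|_*$ on a subspace of codimension at most $r$. Then there is an $E\in\cE_r$ with $\|E\|_*\le q$. It satisfies \eqref{eq:goal}, and $\|\Pi\|\le C\|S_1\|\|S_2\|/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we have $RAP=YSV=I$, and the formulas follow. In (b), $S$ has $m\le r$ singular values larger than $q$ with respect to $\|\cdot\|_*$. Let $SV=U\Sigma$ be the corresponding part of its singular value decomposition, and let $Y=\Sigma^{-1}U^*$, where $U^*$ is the adjoint for the new inner product. Then (a) gives $E=(I-UU^*)S$, so $\|E\|_*\le q$. Also $\|VY\|_*\le1/q$. Operator norms change by a factor of at most $C$ when we return to $\|\cdot\|$.
\end{proof}

If $S_1=I$ or $S_2=I$, the projection in (b) is $VV^*$ or $UU^*$. The transfer operators are then compatible with the new inner product in the sense of \cite{NabR26}.

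\begin{lemma}\label{lem:nil}
Let $\C^n=\cW_0\oplus\cW_1\oplus\dots\oplus\cW_m$ with $S$-invariant subspaces and $m\le r$. For $i\ge1$, suppose that $S$ is non-singular on $\cW_i$ and has a cyclic vector there. Then some $E\in\cE_r$ leaves all these subspaces invariant, equals $S$ on $\cW_0$, and is nilpotent on $\cW_1,\dots,\cW_m$.
\end{lemma}
\begin{proof}
Choose bases $v_i,Sv_i,\dots,S^{d_i-1}v_i$ of $\cW_i$, $i\ge1$. Let $V$ have the columns $S^{d_i-1}v_i$, and let the rows of $F$ be the corresponding coordinate functionals, extended by zero on $\cW_0$. Since $\ker S\subseteq\cW_0\subseteq\ker F$, we can write $F=YS$, and $YSV=I$. Lemma \ref{lem:real}(a) gives $E=S(I-VF)$. This matrix annihilates the last vector of each basis and maps every other basis vector to its successor.
\end{proof}

Let
\[
\rho_r=\max\bigl(\{0\}\cup\{|s|:\dim\ker(sI-S)>r\}\bigr).
\]
Part (a) of the next theorem is the two-grid form of a classical fact on low rank perturbations, see \cite{Won67,Tho80}.

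\begin{theorem}\label{th:single}
\begin{enumerate}
\item[(a)] For arbitrary $S$ we have $\min_{E\in\cE_r}\rho(E)=\rho_r$.
\item[(b)] Let $S$ be normal with eigenvalues $|s_1|\ge\dots\ge|s_n|$, and put $s_i=0$ for $i>n$. Then, for every $k\ge1$,
\[
\min_{E\in\cE_r}\|E^k\|=\max\{|s_{kr+1}|,\rho_r\}^k .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) An eigenspace of dimension greater than $r$ meets $\ker(S-E)$ nontrivially, so $\rho(E)\ge\rho_r$. The rational canonical form splits the non-singular part of $S$ into cyclic subspaces $\cW_1,\cW_2,\dots$, where the eigenvalues on $\cW_i$ are the nonzero eigenvalues of geometric multiplicity at least $i$. Apply Lemma \ref{lem:nil}, putting the nilpotent part and all $\cW_i$ with $i>r$ into $\cW_0$.

(b) The matrix $S^k-E^k=\sum_{i<k}S^i(S-E)E^{k-1-i}$ has rank at most $kr$. Hence $\|E^k\|\ge|s_{kr+1}|^k$, and $\|E^k\|\ge\rho_r^k$ by (a). Conversely, let $t=\max\{|s_{kr+1}|,\rho_r\}$. There are at most $kr$ eigenvalues of modulus greater than $t$, and each has multiplicity at most $r$. List them with equal values next to each other and distribute them cyclically over $r$ classes. Each class consists of at most $k$ distinct nonzero eigenvalues, so the corresponding vectors of an orthonormal eigenbasis span a cyclic subspace of dimension at most $k$. By Lemma \ref{lem:nil} there is an $E$ with $E^k=0$ on these subspaces and $E^k=S^k$ on their orthogonal complement. Thus $\|E^k\|\le t^k$.
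\end{proof}

For $k=1$ we recover the value $|s_{r+1}|$ of \cite{XuZ17,Bra18,Krz25}. By (a), one coarse variable already gives $\rho(E)=0$ if the eigenvalues of $S$ are simple. The intermediate powers of such an $E$ can be very large, and we now take the constant in \eqref{eq:goal} into account.

\section{Optimal transfer operators with respect to the mesh-independent rate}\label{sec:uniform}
To prove Theorem \ref{th:main}(b) we construct the norm and the subspace required in Lemma \ref{lem:real}(b). If $q\ge\|S\|$, we can take $E=S$. Otherwise we divide $S$, $q$ and $\varepsilon$ by $\|S\|$, which does not change this task, and we choose orthonormal coordinates. So in the next three lemmas the norm is Euclidean, and
\[
\|S\|\le1,\qquad 0<q\le1,\qquad \Omega_q=\{z\in\C: q\le|z|\le2\}.
\]
We call a subspace $\cY$ {\it $\eta$-regular} on a set $\Omega\subset\C$ if
\[
\|(zI-S)y\|\ge\eta\|y\|\qquad\mbox{for all } y\in\cY,\ z\in\Omega .
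\]

The first lemma turns a regular subspace into a norm. It is a quantitative counterpart of the stabilization results in \cite{KaaMR83,Tak84}. The use of a weight to compensate the curvature of a holomorphic family of subspaces comes from work on the corona problem, see \cite{TreW09}.

\begin{lemma}\label{lem:norm}
Let $0<\eta\le\min\{q,\frac12\}$, and let $\cY$ be $\eta$-regular on $\Omega_q$. Then there is an $\exp(\eta^{-6})$-equivalent norm with $\|Sy\|_*\le q\|y\|_*$ for all $y\in\cY$.
\end{lemma}
\begin{proof}
We may assume $\cY\ne\{0\}$. Put $T=S/q$ and define
\[
\|v\|_*^2=\inf\sum_{k\ge0}\|y_k-Ty_{k+1}\|^2,
\]
where the infimum is over finitely supported sequences with $y_0=v$ and $y_k\in\cY$ for $k\ge1$. Thus $\|v\|_*$ is the distance in $\ell^2(\C^n)$ from $(v,0,0,\dots)$ to a fixed subspace, and it is induced by a positive semidefinite Hermitian form. Clearly $\|v\|_*\le\|v\|$. If $v\in\cY$, then $(Tv,y_0,y_1,\dots)$ is admissible for $Tv$ and gives the same sum, so $\|Tv\|_*\le\|v\|_*$. It remains to show that $\|v\|\le\exp(\eta^{-6})\beta$ for every admissible sequence, where $\beta^2=\sum_k\|y_k-Ty_{k+1}\|^2$.

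Let the columns of $J$ be an orthonormal basis of $\cY$, and let $\Theta(w)=(I-wT)J$. For $|w|\le1$ the smallest singular value of $\Theta(w)$ is at least $\eta/2$. This is clear for $|w|\le q/2$, and otherwise $\Theta(w)=z^{-1}(zI-S)J$ with $z=q/w\in\Omega_q$. Also $\|\Theta'\|\le1/\eta$. With $\Theta^+=(\Theta^H\Theta)^{-1}\Theta^H$ define the smooth functions
\[
u=\Theta^+v,\qquad h=v-\Theta u,\qquad \psi=\|h\|^2 .
\]
Let $\partial$ and $\dbar$ be the derivatives with respect to $w$ and $\bar w$. We have $\partial h=-\Theta'u-\Theta\,\partial u$ and $\dbar h=-\Theta\,\dbar u$. Differentiating $\Theta^Hh=0$ gives
\begin{equation}\label{eq:du}
\Theta^H\partial h=0,\qquad \dbar u=(\Theta^H\Theta)^{-1}(\Theta')^Hh .
\end{equation}
Therefore $\partial\psi=h^H\partial h=-h^H\Theta'u$ and, with $a=2/\eta^2$,
\[
\dbar\partial\psi=-(\partial h)^H\Theta'u-h^H\Theta'\,\dbar u\ge\|\partial h\|^2-a^2\psi .
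\]
It follows that
\[
\dbar\partial\bigl(e^{a^2|w|^2}\psi\bigr)\ge e^{a^2|w|^2}\,\|\partial h+a^2\bar wh\|^2\ge0 ,
\]
so $e^{a^2|w|^2}\psi$ is subharmonic in the unit disc.

On the unit circle put $f(w)=\sum_{k\ge0}(y_k-Ty_{k+1})w^{-k}$ and $p(w)=\sum_{k\ge1}J^Hy_kw^{-k}$. Then $v=f-\Theta p$, so $\|h\|\le\|f\|$ and $u=\Theta^+f-p$ there. The mean of $\|f\|^2$ is $\beta^2$ and the mean of $p$ is zero. Hence the mean of $u$ over the unit circle has norm at most $2\beta/\eta$. By subharmonicity, $\|h(0)\|$ and the means of $\|h\|$ over the circles $|w|=t\le1$ are at most $e^{a^2/2}\beta$. We insert these bounds and \eqref{eq:du} into the Cauchy--Pompeiu formula
\[
u(0)=\frac1{2\pi}\int_0^{2\pi}u(e^{i\vartheta})\,d\vartheta-\frac1\pi\int_0^1\!\!\int_0^{2\pi}(\dbar u)(te^{i\vartheta})\,e^{-i\vartheta}\,d\vartheta\,dt .
\]
Since $v=h(0)+Ju(0)$ and $\eta\le\frac12$, we obtain
\[
\|v\|\le\bigl(1+2\eta^{-1}+8\eta^{-3}\bigr)\exp(2\eta^{-4})\,\beta\le\exp(\eta^{-6})\,\beta .
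\]
\end{proof}

We look for a regular subspace in the form $\ker F$. Let $\cW(z,\eta)$ be the span of the right singular vectors of $zI-S$ with singular values less than $\eta$, and let $m(z,\eta)$ be its dimension. Thus $\tau_r(z)\ge\varepsilon$ means $m(z,\varepsilon)\le r$. For all $x$,
\begin{equation}\label{eq:dist}
\|(zI-S)x\|\ge\eta\dist(x,\cW(z,\eta)).
\end{equation}
For $0<\gamma\le1$ and $\|F\|\le2$ we have the implication
\begin{equation}\label{eq:trans}
\begin{gathered}
\|Fx\|\ge\gamma\|x\|\ \mbox{ for all } x\in\cW(z,\eta)\\
\Longrightarrow\quad \ker F \mbox{ is $(\gamma\eta/6)$-regular on } \{z':|z'-z|\le\gamma\eta/6\}.
\end{gathered}
\end{equation}
Indeed, write $x\in\ker F$ as $x_1+x_2$ with $x_1\in\cW(z,\eta)$ and $x_2\perp\cW(z,\eta)$. Then $\gamma\|x_1\|\le\|Fx_2\|\le2\|x_2\|$, so $\|x_2\|\ge\gamma\|x\|/3$. Now use \eqref{eq:dist} and the triangle inequality.

The second lemma treats the points $z$ where the number of small singular values is well below the number of rows of $F$. It uses the standard net argument for rectangular random matrices, see \cite{Ver18}.

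\begin{lemma}\label{lem:light}
Let $1\le d\le n$ and $0<\eta\le\frac12$. Let $\Omega\subseteq\{|z|\le2\}$ be a set on which $m(z,\eta)\le d/4$. For every $F_0\in\C^{d\times n}$ with $\|F_0\|\le1$ there is an $F$ with $\|F-F_0\|\le\eta$ whose kernel is $\eta^{66}$-regular on $\Omega$.
\end{lemma}
\begin{proof}
If $d<4$, then $m(z,\eta)=0$ on $\Omega$ and we take $F=F_0$. So let $d\ge4$ and $\Omega\ne\emptyset$. For $t\le1$ the set $\Omega$ contains a $t$-net with at most $(5/t)^2$ points. Take an $(\eta/4)$-net $z_1,\dots,z_N$ with $N\le400/\eta^2$, and matrices $V_i\in\C^{n\times d}$ with orthonormal columns whose ranges contain $\cW(z_i,\eta)$. Put
\[
F=F_0+\frac\eta N\sum_{i=1}^NU_iV_i^H,
\]
where the $U_i$ are independent Haar distributed unitary $d\times d$ matrices. Then $\|F-F_0\|\le\eta$ and $\|F\|\le2$.

Let $z\in\Omega$ and let $x\in\cW(z,\eta/4)$ be a unit vector. For some $i$ we have $\|(z_iI-S)x\|\le\eta/2$, so $\|V_i^Hx\|\ge\frac12$ by \eqref{eq:dist}. If $u$ is uniformly distributed on the unit sphere of $\C^d$, its distance from a fixed complex line through the origin is at most $t\le1$ with probability $t^{2d-2}$. So $u$ lies in a given ball of radius $t$ with at most this probability. Put $\gamma=\eta^{60}$. Conditioning on all unitary matrices except $U_i$, we get
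\[
\Pr\bigl(\|Fx\|\le3\gamma\bigr)\le(6N\gamma/\eta)^{2d-2}\le(2400\,\gamma/\eta^3)^{3d/2}.
\]

Now take a $(\gamma\eta/24)$-net $Z$ of $\Omega$ as above. For each $z\in Z$ take a $\gamma$-net of the unit sphere of $\cW(z,\eta/4)$ with at most $(3/\gamma)^{d/2}$ points. In total there are at most $(120/(\gamma\eta))^{d/2+2}\le(120/(\gamma\eta))^d$ vectors. The probability that $\|Fx\|\le3\gamma$ for one of them is at most
\[
\bigl(120^2\cdot2400^3\,\gamma/\eta^{11}\bigr)^{d/2}\le(2^{48}\eta^{49})^{d/2}<1 .
\]
Fix an $F$ for which this does not happen. Then $\|Fx\|\ge\gamma\|x\|$ on $\cW(z,\eta/4)$ for all $z\in Z$. By \eqref{eq:trans}, $\ker F$ is $(\gamma\eta/24)$-regular on $\Omega$, and $\gamma\eta/24\ge\eta^{66}$.
\end{proof}

These two lemmas already give Theorem \ref{th:main}(b) with $4r$ coarse variables and $C=\exp(L^{396})$. We now use this weaker result to show that the points not covered by Lemma \ref{lem:light} with $d=r$ lie in a few small discs. It is essential that the number of discs does not depend on their radius.

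\begin{lemma}\label{lem:heavy}
Let $0<\varepsilon\le\min\{q,\frac12\}$, and let $m(z,\varepsilon)\le r$ for $|z|\ge q$. For $0<\delta\le1$ put
\begin{equation}\label{eq:const}
C_1=\exp\bigl((2/\varepsilon)^{396}\bigr),\qquad
K=\Bigl\lceil\frac{64}\varepsilon\log\frac{4C_1}\varepsilon\Bigr\rceil,\qquad
\eta=\frac{\varepsilon\,(\delta/4)^K}{8K^2C_1}.
\end{equation}
Then $\Omega_q$ does not contain $K$ points $z_i$ with mutual distances at least $\delta$ and $m(z_i,\eta)>r/4$.
\end{lemma}
\begin{proof}
Let $q'=q-\varepsilon/2\ge\varepsilon/2$. The function $\tau_r$ is Lipschitz with constant one, so $m(z,\varepsilon/2)\le r$ on $\Omega_{q'}$. Lemma \ref{lem:light} with $d=4r$ gives a subspace $\cY$ of codimension at most $4r$ which is $(\varepsilon/2)^{66}$-regular on $\Omega_{q'}$. If $4r>n$, we take $\cY=\{0\}$. By Lemma \ref{lem:norm} there is a $C_1$-equivalent norm with $\|Sy\|_*\le q'\|y\|_*$ on $\cY$.

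Suppose that $z_1,\dots,z_K$ are points as in the statement. Let $\cW_i=\cW(z_i,\eta)$, let $\ell_i$ be the Lagrange polynomials for these nodes, and put $\Lambda=K(4/\delta)^K$. Then $\|\ell_i(S)\|\le\Lambda$. Replacing $S$ by $z_jI$ in one factor of $\ell_i(S)$ at a time shows that
\[
\|\ell_i(S)x_j-\ell_i(z_j)x_j\|\le\Lambda\eta\|x_j\|,\qquad x_j\in\cW_j .
\]
For $x=\sum_jx_j$ this gives $\|x_i\|\le\Lambda\|x\|+\Lambda\eta\sum_j\|x_j\|$. Since $K\Lambda\eta=\varepsilon/(8C_1)\le\frac12$, we conclude that $\sum_i\|x_i\|\le2K\Lambda\|x\|$. In particular the sum $\cW$ of the $\cW_i$ is direct, and $N=\dim\cW>Kr/4$.

Define $S':\cW\to\cW$ by $S'=z_iI$ on $\cW_i$. For $x\in\cW$,
\[
\|(S-S')x\|_*\le\eta\sum_i\|x_i\|\le\frac{\varepsilon}{4C_1}\|x\|\le\frac\varepsilon4\|x\|_* .
\]
So, with respect to $\|\cdot\|_*$, at most $4r$ singular values of $S'$ exceed $q-\varepsilon/4$, and none exceeds $2C_1$. As $\varepsilon/2\le q-\varepsilon/4\le qe^{-\varepsilon/4}$, we find
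\[
q^N\le|\det S'|\le q^Ne^{-N\varepsilon/4}(4C_1/\varepsilon)^{4r}.
\]
Hence $N\le Kr/4$, a contradiction.
\end{proof}

We can now prove the results stated in the introduction.

\medskip
{\it Proof of Theorem \ref{th:main}.}
(a) The Neumann series gives $\|(zI-E)^{-1}\|\le C/(|z|-q)$ for $|z|>q$. The matrices $zI-E$ and $zI-S$ agree on a subspace of dimension at least $n-r$, and the claim follows from the Courant--Fischer theorem.

(b) We normalize as above and decrease $\varepsilon$ to $1/L\le\min\{q,\frac12\}$. Take $K$ from \eqref{eq:const}, then put $\gamma=3^{-K}$ and $\delta=\gamma\varepsilon/6$, and then take $\eta$ from \eqref{eq:const}. Note that $\eta\le\delta\le\gamma/2$. Call $z\in\Omega_q$ {\it heavy} if $m(z,\eta)>r/4$. Let $z_1,\dots,z_k$ be a maximal set of heavy points with mutual distances at least $\delta$. Then $k<K$ by Lemma \ref{lem:heavy}, and every heavy point is within distance $\delta$ of some $z_i$.

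Choose $V_i\in\C^{n\times r}$ with orthonormal columns whose range contains $\cW(z_i,\varepsilon)$. Starting from $G_0=0\in\C^{r\times n}$, take a polar decomposition $G_{i-1}V_i=U_iH_i$, with $U_i$ unitary and $H_i$ positive semidefinite, and set
\[
G_i=G_{i-1}+3^{-i}U_iV_i^H,\qquad i=1,\dots,k .
\]
Then $G_iV_i=U_i(H_i+3^{-i}I)$, and $\|G_k-G_i\|\le3^{-i}/2$. Hence $F_0=G_k$ has norm at most $\frac12$, and the smallest singular value of $F_0V_i$ is at least $3^{-i}/2\ge3\gamma/2$.

Apply Lemma \ref{lem:light} to $F_0$, with $d=r$ and with $\Omega$ the set of points of $\Omega_q$ which are not heavy. The kernel of the resulting $F\in\C^{r\times n}$ is $\eta^{66}$-regular on $\Omega$. Since $\|F-F_0\|\le\gamma/2$, the smallest singular value of each $FV_i$ is at least $\gamma$. By \eqref{eq:trans}, $\ker F$ is $\delta$-regular on the set of heavy points. Thus it is $\eta^{66}$-regular on all of $\Omega_q$. Lemmas \ref{lem:norm} and \ref{lem:real}(b) now give the assertion with the constant $\exp(\eta^{-396})$. Finally, $\log C_1$ and $K$ are bounded by fixed powers of $L$, and therefore so is $\log(1/\eta)$. \hfill$\square$

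\medskip
{\it Proof of Corollary \ref{cor:main}.}
Let $s=\sup_j\|S^{(j)}\|$. The functions $\tau^{(j)}_{r_j}$ and $\tau$ are Lipschitz with constant one and are at least $|z|-s$. So the zero set of $\tau$ is compact. By Theorem \ref{th:main}(a), every mesh-independent rate is at least $q_{\mathrm{opt}}$. If $q>q_{\mathrm{opt}}$, then $\tau\ge3\varepsilon$ on $|z|\ge q$ for some $\varepsilon\in(0,1]$. For large $j$ we have $\tau^{(j)}_{r_j}\ge2\varepsilon$ on a finite $\varepsilon$-net of $\{q\le|z|\le s+1\}$, and hence $\tau^{(j)}_{r_j}\ge\varepsilon$ on $|z|\ge q$. Theorem \ref{th:main}(b) then applies with a constant independent of $j$. \hfill$\square$

\medskip
Next, we evaluate the formula for constant stencils on the grids $\{1,\dots,N\}^d$, with $n=N^d$ and $N\to\infty$.

\begin{corollary}\label{cor:stencil}
Let $A$ and $M$ be the $d$-level Toeplitz matrices generated by two fixed, linearly independent trigonometric polynomials. Suppose that they are non-singular and that $\|M^{-1}\|_2$ is bounded in $N$. Let $S=I-M^{-1}A$, and let $r\ge\beta n$ with fixed $\beta>0$. Then every $q>0$ is a mesh-independent rate in the Euclidean norm. If the matrices $A$ are HPD, the same holds in the $A$-norm.
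\end{corollary}
\begin{proof}
The Toeplitz matrix of a trigonometric polynomial $f\ne0$ differs by rank $O(N^{d-1})$ from a multilevel circulant, whose singular values are the values of $|f|$ on a uniform grid. The zero set of $f$ has measure zero. So there is a $t>0$ such that, for large $N$, the Toeplitz matrix has at most $\beta n/2$ singular values below $t$.

Fix $z$ and apply this to $(z-1)M+A=M(zI-S)$. Since $\|M\|_2$ is bounded, we get $\|(zI-S)x\|_2\ge t'\|x\|_2$ on a subspace of codimension at most $\beta n/2$, with $t'>0$ independent of $N$. Thus $\tau(z)>0$, and Corollary \ref{cor:main} applies.

For the $A$-norm, choose $t$ for the symbol of $A$, and require in addition that $(zI-S)x$ be orthogonal to the eigenvectors of $A$ with eigenvalues below $t$. On the resulting subspace, of codimension at most $\beta n$, we have $\|(zI-S)x\|_A\ge t'(t/\|A\|_2)^{1/2}\|x\|_A$. Moreover, $\|S\|_A\le1+\|A\|_2\|M^{-1}\|_2$ is bounded.
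\end{proof}

This covers lexicographic Gauss--Seidel smoothing for the standard discrete Laplacian. It also covers damped Jacobi smoothing for convection--diffusion stencils with fixed mesh P\'eclet number and for Helmholtz stencils with a fixed number of points per wavelength, provided that $A$ and its diagonal are non-singular.

\section{The optimal constant for self-adjoint smoothing iterations}\label{sec:hpd}
Now let $S$ be self-adjoint. This holds in the $A$-norm if $A$ is HPD and we use either one Hermitian smoother or the symmetrized method. We study
\[
C_r(q)=\inf_{E\in\cE_r}\ \sup_{k\ge0}\ q^{-k}\|E^k\|\in[1,\infty].
\]
For real $s,t$ with $|s|,|t|>q$ define
\[
u(s)=\frac12\log\frac{s-q}{s+q},\qquad
g(s,t)=\log\frac{|st-q^2|}{q|s-t|}=\log\coth|u(s)-u(t)| .
\]
In this section $s_1,\dots,s_N$ are the eigenvalues of $S$ of modulus greater than $q$, counted with multiplicity and ordered by increasing $u(s_i)$. Let $g_0(t)\ge g_1(t)\ge\dots$ be the numbers $g(s_i,t)$ in decreasing order, continued by zeros, and put
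\[
\Gamma=\max_{1\le i\le N}\ \sum_{m\ge1}g_{mr}(s_i),
\]
with $\Gamma=0$ if $N=0$. The sum runs over every $r$-th nearest neighbor of $s_i$. For $r=1$, the number $e^{-\Gamma}$ is Carleson's separation constant \cite{Car58} of the points $q/s_i$.

The upper bound uses the Gram matrix method of Shapiro and Shields \cite{ShaS61}. Finite unions of Carleson sequences are classical, as is the role of Carleson interpolation in control; see \cite{Nik86,JacPP08}.

\begin{lemma}\label{lem:upper}
Let $G=\max_i\sum_{j\ne i,\ j\equiv i\ (\mathrm{mod}\ r)}g(s_i,s_j)$, with $G=0$ if $N=0$. Then $C_r(q)\le5(1+4G)e^{G}$.
\end{lemma}
\begin{proof}
We may assume $G<\infty$. For the indices in one residue class put $z_i=q/s_i$ and consider the positive definite matrix with entries
\[
H_{ij}=\frac{\sqrt{1-z_i^2}\sqrt{1-z_j^2}}{1-z_iz_j}=\frac1{\cosh(u(s_i)-u(s_j))}.
\]
Since $\log\coth1>\frac14$, an interval of length one contains at most $1+4G$ of the numbers $u(s_j)$ in this class. As $2\sum_{l\ge0}1/\cosh l<5$, the row sums give $\|H\|_2\le b=5(1+4G)$. Cauchy's inversion formula reads $H^{-1}=\Delta H\Delta$, where $\Delta$ is diagonal with entries $\prod_{j\ne i}(1-z_iz_j)/(z_i-z_j)$. Hence $\|H^{-1}\|_2\le be^{2G}$. Moreover, the matrix with entries $(s_is_j-q^2)H_{ij}$ has rank one.

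In an orthonormal eigenbasis of $S$, let $B$ be the direct sum of these matrices $H$ and of the identity on the remaining eigenvectors. Then $\|x\|_*^2=x^HBx/b$ defines a $be^G$-equivalent norm. The matrix $SBS-q^2B$ has rank at most $r$, and on its kernel $\|Sy\|_*=q\|y\|_*$. Apply Lemma \ref{lem:real}(b).
\end{proof}

The lower bound applies a rank argument to a rational function of $S$, as is done for matrices with displacement structure in \cite{BecT17}.

\begin{lemma}\label{lem:lower}
Let $E\in\cE_r$ satisfy \eqref{eq:goal}, let $0<\theta<1$, and put $D=4C/(1-\theta^2)$. Then, for all real $t$ with $|t|>q$,
\[
g_r(t)\le\log(D/\theta),\qquad \sum_{l\ge r}\max\{g_l(t)+\log\theta,\,0\}\le r\log D .
\]
\end{lemma}
\begin{proof}
By continuity we may assume that $t$ is not an eigenvalue of $S$. Let $\varphi(s)=(st-q^2)/(q(t-s))$ and $\Psi=\varphi(E)$. As a function of $s/q$, $\varphi$ is an automorphism of the unit disc, so $\rho(\Psi)\le1$. The moduli of the Taylor coefficients of any disc automorphism sum to at most $3$, so its value at $E/q$ has norm at most $3C$. For $|\zeta|=\theta$ we have
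\[
(1-\theta^2)(I-\zeta\Psi)^{-1}=I+\zeta(\Psi-\bar\zeta I)(I-\zeta\Psi)^{-1}.
\]
The last term is $\zeta$ times such a value, and $C\ge1$. Thus $\|(I-\zeta\Psi)^{-1}\|\le D$. By Parseval's identity, $\|x\|_*^2=D^{-2}\sum_{k\ge0}\theta^{2k}\|\Psi^kx\|^2$ defines a $D$-equivalent norm, and $\|\theta\Psi\|_*\le1$.

By the resolvent identity, $\varphi(S)-\Psi$ has rank at most $r$. So in the new norm $\theta\varphi(S)$ has at most $r$ singular values greater than one. In the original norm its singular values $\mu_0\ge\mu_1\ge\dots$ are the moduli of its eigenvalues. They satisfy $\mu_l=\theta e^{g_l(t)}$ for $l<N$ and $\mu_l\le\theta$ otherwise. Singular values in the two norms differ by a factor of at most $D$. Hence $\mu_r\le D$, and Weyl's product inequality, applied in the new norm, gives $\prod_{l<m}\mu_l\le D^r\prod_{l<r}\mu_l$ for $r\le m\le n$. Both claims follow.
\end{proof}

Together the two lemmas determine $\log(2C_r(q))$ up to an absolute factor.

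\begin{theorem}\label{th:hpd}
Let $S$ be self-adjoint and $q>0$. Then
\[
\tfrac1{12}\,e^{\Gamma/8}\le C_r(q)\le5(1+8\Gamma)\,e^{2\Gamma}.
\]
\end{theorem}
\begin{proof}
By the ordering of the eigenvalues, $g(s_i,s_{i\pm mr})\le g_{mr}(s_i)$. So $G\le2\Gamma$, and Lemma \ref{lem:upper} gives the upper bound.

Let $E\in\cE_r$ satisfy \eqref{eq:goal} and put $\kappa=\log(12C)$. Lemma \ref{lem:lower} with $\theta=\frac12$ gives
\[
g_r(t)\le\kappa,\qquad\sum_{l\ge r}\max\{g_l(t)-\log2,\,0\}\le r(\kappa-\log2).
\]
So at most $r\kappa/\log2$ of the numbers $g_l(t)$ exceed $\log4$. The function $u$ takes every nonzero real value, and $\coth\frac14>4$. Hence every interval of length $\frac12$ contains at most $r\kappa/\log2$ of the numbers $u(s_i)$. It follows that
\[
\sum_l\min\{g_l(t),\log2\}\le\frac{2r\kappa}{\log2}\sum_{j\ge0}\min\{\log\coth(j/2),\log2\}\le6r\kappa ,
\]
because the last sum is less than $2$. Thus $\sum_{l\ge r}g_l(t)\le7r\kappa$, and
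\[
\sum_{m\ge1}g_{mr}(t)\le g_r(t)+\frac1r\sum_{l>r}g_l(t)\le8\kappa .
\]
So $\Gamma\le8\log(12C)$.
\end{proof}

For example, let $S$ have the eigenvalues $i/n$, $i=1,\dots,n$, and let $r=1$ and $q=\frac12$. Theorem \ref{th:main}(b) applies with $L=2n$, while $\Gamma\ge\lfloor n/4\rfloor\log4$. So the constant in Theorem \ref{th:main}(b) must grow at least exponentially in $L$. We do not know whether the second exponential is needed.

We close with the sharp exponential cost of beating the eigenvector interpolation for two-dimensional problems. Write the eigenvalues of $S$ as $1-\lambda_i$ with $0<\lambda_1\le\dots\le\lambda_n\le1$, so that the optimal one-cycle rate is $1-\lambda_{r+1}$. Consider a sequence of such problems with
\begin{equation}\label{eq:weyl}
r\to\infty,\qquad\lambda_{r+1}\to0,\qquad\frac1r\#\{i:\lambda_i\le t\lambda_{r+1}\}\to t\quad\mbox{for all }t>0 .
\end{equation}
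This is Weyl's law in two dimensions. It holds for the five-point Laplacian on a square and Jacobi smoothing with damping factor $\frac12$, whenever $r\to\infty$ and $r/n\to0$.

\begin{theorem}\label{th:weyl}
For a sequence of self-adjoint $S$ with eigenvalues in $[0,1)$ which satisfies \eqref{eq:weyl}, and for fixed $\alpha\ge2$, both the lower and the upper limit of $\log C_r(1-\alpha\lambda_{r+1})$ are
\[
\alpha\log(3+2\sqrt2)+O(\log\alpha),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
Let $q=1-\alpha\lambda_{r+1}$ and use the coordinate $\xi(s)=2(s-q)/((s+q)\lambda_{r+1})$. In this coordinate $g=\log((\xi+\xi')/|\xi-\xi'|)$. By \eqref{eq:weyl}, $N/r\to\alpha$ and $\max_i|\xi(s_i)-i/r|\to0$.

Eventually each residue class modulo $r$ has at most $m=\lfloor\alpha\rfloor+1$ members. Its $l$-th member has coordinate at most $l+o(1)$, and consecutive coordinates differ by $1+o(1)$. Hence
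\[
\limsup e^G\le\max_{1\le l\le m}\ \prod_{\substack{1\le j\le m\\ j\ne l}}\frac{l+j}{|l-j|}=\max_{1\le l\le m}\frac12\binom{m+l}l\binom ml\le\frac12(3+2\sqrt2)^m .
\]
The last step uses $\binom{m+l}l\le p^{-l}(1-p)^{-m}$ and $\binom mlp^{-l}\le(1+1/p)^m$ with $p=\sqrt2-1$. Lemma \ref{lem:upper} gives the upper bound.

For the lower bound use Lemma \ref{lem:lower} with $\theta=e^{-1/\alpha}$, so that $D\le4\alpha C$, and with $\xi(t)=\xi_0=\alpha/\sqrt2$. This gives
\[
\frac1r\sum_l\min\{g_l(t),\log2\alpha\}\le\log2\alpha+\frac N{r\alpha}+\log\bigl(4\alpha\,C_r(q)\bigr).
\]
The left side converges to the integral over $[0,\alpha]$ of $\log((\xi_0+\xi)/|\xi_0-\xi|)$ truncated at $\log2\alpha$. The truncation removes at most $\int_{-1}^1\log(1/|y|)\,dy=2$, and
\[
\int_0^\alpha\log\frac{\xi_0+\xi}{|\xi_0-\xi|}\,d\xi=\alpha\log(3+2\sqrt2).
\]
The lower bound follows.
\end{proof}

\section{Conclusion}
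For uniformly bounded smoothing iterations and unrestricted transfer operators, we determined the infimum of the mesh-independent two-grid convergence rates for arbitrary non-singular matrices. It is given by a single singular value of $zI-S$, and this yields a necessary and sufficient condition for the existence of a uniformly convergent two-grid method of given coarse size. For normal $S$, the eigenvector interpolation is optimal for one cycle, but in general not for several. For self-adjoint $S$ we quantified the cost of a better rate. Under the two-dimensional Weyl law, enlarging the gap $1-q$ by a factor $\alpha$ costs a constant of size $(3+2\sqrt2)^\alpha$, up to a power of $\alpha$. The lower bounds also hold for sparse transfer operators and for $R=P^H$; whether they can be attained under these constraints is not addressed here.

\end{document}
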